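# The Minimax Regret of Contextual Combinatorial Bandits with Volatile Arms and Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret in the contextual combinatorial bandit problem of Chen, Xu and Lu. In each of $T$ slots, a learner selects at most $B$ arms from a changing set and earns a monotone submodular reward. The expected quality of an arm is an $\alpha$-Hölder function of its $D$-dimensional context. The original bound on the $(1-1/e)$-regret is $O(BT^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. For $\alpha=1$, later work brought the worst-case exponent arbitrarily close to the Lipschitz bandit value $\frac{D+1}{D+2}$. We give a polynomial-time algorithm with regret
$$O\big(BT^{\frac{D}{\alpha+D}}\big),$$
with no logarithmic factor and no dependence on the number of arms. This exponent is optimal even for additive rewards. A refined form of the bound is optimal up to constants for all $B$ and $T$, apart from a logarithmic gap when $\alpha=D=1$ and $T<B$. The gain comes from the greedy algorithm, which exceeds its $1-1/e$ guarantee by enough to pay for a relative error in every quality estimate.

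## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner must find out which arms are good while being paid according to the arms it tries. Crowdsourcing and recommendation add three complications. Several arms are chosen at once, their joint reward has diminishing returns, and the available arms keep changing. An arm may never return, so the learner has to generalize through the contexts attached to the arms.

Chen, Xu and Lu [1] combined these features in one model. Their algorithm, CC-MAB, competes with a $1-1/e$ fraction of the optimal reward and has regret $O(BT^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. Their bound also has an additive term proportional to $\binom{M^{\max}}{B}$, where $M^{\max}$ is the largest number of arms in a slot.

It is natural to expect the best exponent to be $\frac{\alpha+D}{2\alpha+D}$, as in nonparametric bandits. That exponent reflects the $\delta^{-2}$ samples needed to estimate a mean $\mu$ within $\delta$. We show that, for the regret of [1], an error of $\epsilon\mu+\delta$ is affordable when $\epsilon$ is of order $1/B$. This accuracy needs only about $1/(\epsilon\delta)$ samples.

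Our contributions are the following.

(i) We give an algorithm, Surplus-UCB, with regret $O(BT^{\frac{D}{\alpha+D}})$ (Theorem 1). For $\alpha=D=1$, the exponent is $1/2$, compared with $3/4$ in [1] and $2/3$ in later work.

(ii) We prove lower bounds that match Theorem 1 in both $B$ and $T$, and that hold against computationally unbounded learners (Theorem 3). The minimax rate has three regimes.

(iii) For rewards that are affine in each quality, we improve the leading term to $(BT)^{\frac{D}{\alpha+D}}$ (Theorem 2). This is also optimal.

The faster rate is a property of the $1-1/e$ benchmark and is impossible against the exact optimum. It need not harm performance against stricter benchmarks, however. One version of the algorithm attains both the fast rate and, up to a logarithm, the optimal exact regret for additive rewards (Corollary 1).

### 1.1 Difference from Existing MAB Results

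***Volatile combinatorial bandit***: The best earlier bound we know for this problem is that of ACC-UCB, by Nika, Elahi and Tekin [2]. For $\alpha=1$ it is $\tilde O(BT^{\frac{\bar D+1}{\bar D+2}+\eta})$ for every $\eta>0$, where $\bar D\le D$ depends on the instance. Our comparison is with the worst case $\bar D=D$. Their reward class is broader, since it does not identify the quality of an arm with the reward of choosing it alone. Theorem 3(c) shows that without this feature of [1], the exponent $\frac{D+1}{D+2}$ cannot be beaten. A later paper [3] replaces the Hölder condition by a Gaussian process prior.

***Lipschitz and contextual bandit***: Refining a partition as data accumulate is standard [4, 5, 6], and we do the same. We avoid logarithms by using less conservative confidence levels at finer scales, an idea from [6, 7]. Our lower bounds use the usual construction with many separated bumps.

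***First-order regret***: The link between multiplicative benchmarks and regret bounds that scale with the total loss or reward is well known [8]. The exponent $\frac{D}{D+1}$ appears for Lipschitz bandits whose best mean equals one [4], and for Lipschitz prediction under logarithmic loss [10]. Combining [10] with the small-reward bound of Foster and Krishnamurthy [9] gives a route to this exponent when one arm is played out of a fixed number. We regard this as the closest precursor of our rate. Recent work gives worst-case [11] and first-order [12] bounds for contextual semi-bandits with general function classes. Those results concern additive payoffs and grow polynomially with the number of arms.

***Submodular reward***: Passing optimistic estimates to an approximation algorithm goes back to Chen, Wang and Yuan [14]. Corollary 2 uses the optimistic distributions of [15]. Tajdini, Jain and Jamieson [16] argue that approximation regret can be a loose measure, and they study a greedy benchmark instead. For additive rewards, the $1-1/e$ benchmark leaves a constant fraction of the reward to spare. For submodular rewards this fraction can vanish as $B$ grows. We use the smaller surplus that remains, which we extract from the recursion of Nemhauser, Wolsey and Fisher [13].

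Section 2 states the problem. Section 3 presents the algorithm and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The main proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

In slot $t=1,\dots,T$, the learner sees a finite nonempty arm set $\mathcal M^t$, contexts $x_m^t\in\mathcal X=[0,1]^D$, and a reward function $u^t$. These form an arbitrary sequence fixed in advance. The learner selects $\mathcal S^t\subseteq\mathcal M^t$ with $|\mathcal S^t|\le B$ and observes the qualities $r_m^t$ of the selected arms.

Qualities are independent and scaled to lie in $[0,1]$. Their means are $\mu_m^t=\mu(x_m^t)$ for an unknown function $\mu:\mathcal X\to[0,1]$. We write $\boldsymbol\mu^t$ for the vector of means, $\mu^t_{\max}$ for its largest entry, $y_+=\max\{y,0\}$, and $\rho=1-1/e$.

**Assumption 1** (Reward). *Each $u=u^t$ satisfies the following for all $\boldsymbol r,\boldsymbol r'\in[0,1]^{\mathcal M^t}$:*

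*(i) $u(\boldsymbol r,\cdot)$ is monotone and submodular, and $u(\boldsymbol r,\emptyset)=0$;*

*(ii) $u(\boldsymbol r,\{m\})=r_m$ for every arm $m$;*

*(iii) $u(\boldsymbol r,\mathcal S)-u(\boldsymbol r',\mathcal S)\le\sum_{m\in\mathcal S}(r_m-r_m')_+$ for every set $\mathcal S$.*

These conditions make the model of [1] explicit. Condition (ii) is its definition of quality, namely the reward of an arm chosen alone. Condition (iii) says that $u$ is nondecreasing and 1-Lipschitz in each selected quality, which [1] uses in equations (28)–(30) of its proof. Additive rewards, the maximum quality, and the Dixit–Stiglitz reward of [1] all satisfy Assumption 1.

Let $\mathcal O^t$ maximize $u^t(\boldsymbol\mu^t,\cdot)$ over sets of size at most $B$. Define
$$R_\gamma(T)=\sum_{t=1}^T\Big(\gamma\,u^t(\boldsymbol\mu^t,\mathcal O^t)-\mathbb E\,u^t(\boldsymbol\mu^t,\mathcal S^t)\Big),\qquad R(T)=R_\rho(T).\tag{1}$$
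In [1], the expected reward $\mathbb E\,u(\boldsymbol r,\mathcal S)$ is identified with $u(\boldsymbol\mu,\mathcal S)$, so $R(T)$ is the regret analyzed there. The identification can fail for nonlinear $u$. Theorem 2 treats the rewards for which it always holds, and Corollary 2 treats $\mathbb E\,u(\boldsymbol r,\mathcal S)$ when it fails.

---
**Algorithm 1** Greedy

1. **Input**: a set function $f$ on $\mathcal M$ and a budget $B$. Set $\mathcal S_0=\emptyset$.
2. For $k=1,\dots,\min\{B,|\mathcal M|\}$, form $\mathcal S_k$ by adding an arm $m\notin\mathcal S_{k-1}$ that maximizes $f(\mathcal S_{k-1}\cup\{m\})$.
3. **Return** the last set.
---

**Lemma 1** (Greedy Surplus). *Let $f$ be monotone and submodular with $f(\emptyset)=0$. Put $f^*=\max_{|\mathcal S|\le B}f(\mathcal S)$ and $g=\max_m f(\{m\})$. The output $\mathcal S$ of Algorithm 1 satisfies*
$$f(\mathcal S)\ge\rho f^*+\frac{g}{2e}\ge\rho f^*+\frac g6 .$$

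*Proof.* If $B=1$ or $|\mathcal M|\le B$, then $f(\mathcal S)=f^*\ge g$ and the claim follows.

Otherwise, submodularity gives the standard inequality $f^*-f(\mathcal S_{k-1})\le B\,(f(\mathcal S_k)-f(\mathcal S_{k-1}))$ [13]. We apply it for $k=2,\dots,B$ and use $f(\mathcal S_1)=g$. This gives $f^*-f(\mathcal S)\le q(f^*-g)$, where $q=(1-1/B)^{B-1}\ge1/e$. Since $f^*\le Bg$,
$$f(\mathcal S)-\rho f^*\ge qg-(q-1/e)f^*\ge Bg\big(e^{-1}-(1-1/B)^B\big).$$
Finally,
$$1+B\ln\Big(1-\frac1B\Big)=-\sum_{k\ge1}\frac{1}{(k+1)B^k}\le-\sum_{k\ge1}\frac1{k(2B)^k}=\ln\Big(1-\frac1{2B}\Big).$$
Hence $e^{-1}-(1-1/B)^B\ge1/(2eB)$. □

The best singleton is worth at least the average quality of the selected arms. The surplus in Lemma 1 therefore covers a relative error of order $1/B$ in all of their qualities at once.

## 3 Contextual Combinatorial MAB with Greedy Surplus

### 3.1 Algorithm Structure

Let $\mathcal P_j$ be the dyadic partition of $\mathcal X$ into $2^{jD}$ hypercubes of side $2^{-j}$. For a hypercube $p$, let $n^t(p)$ count the arms with context in $p$ that were selected before slot $t$. Let $\hat r^t(p)$ be their average observed quality.

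A *schedule* $\sigma$ specifies a depth $J$. For each level $0\le j\le J$, it also specifies a relative tolerance $\lambda_j$, an absolute tolerance $\delta_j$, and a sample threshold $K_j>0$. A hypercube $p\in\mathcal P_j$ with $j\le J$ is *explored* in slot $t$ if $n^t(p)\ge K_j$.

If no explored hypercube contains $x$, we set $\theta_\sigma^t(x)=1$. Otherwise, let $p\in\mathcal P_j$ be the smallest explored hypercube containing $x$, and set
$$\theta_\sigma^t(x)=\min\big\{1,\ (1+2\lambda_j)\,\hat r^t(p)+3\delta_j\big\}.\tag{2}$$

---
**Algorithm 2** Surplus-UCB

1. **Input**: a set $\Sigma$ of one or two schedules.
2. **For** $t=1,\dots,T$:
   - Observe the arms, their contexts, and $u^t$.
   - Compute the index $\theta_m^t=\min_{\sigma\in\Sigma}\theta_\sigma^t(x_m^t)$ of every arm.
   - Select $\mathcal S^t$ by running Algorithm 1 on $u^t(\boldsymbol\theta^t,\cdot)$.
   - For each selected arm, update the count and average of the hypercube containing its context at every level.
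---

### 3.2 Parameter Design and Regret Analysis

**Assumption 2** (Hölder Condition). *For some $L>0$ and $\alpha\in(0,1]$, we have $|\mu(x)-\mu(x')|\le L\|x-x'\|_2^\alpha$ for all $x,x'\in\mathcal X$.*

An exponent $\alpha>1$ would force $\mu$ to be constant. Throughout, $C$ and $c$ denote positive constants that depend only on $\alpha$, $D$ and $L$.

Let $\Lambda=\max\{1,LD^{\alpha/2}\}$. We describe a schedule by a triple $\sigma=(\epsilon,J,\kappa)$ with $\epsilon\in[0,1/2]$ and $\kappa\ge1$, and set
$$\delta_j=\Lambda2^{-\alpha j},\qquad\lambda_j=\max\{\epsilon,2^{-\alpha j-1}\},\qquad a_j=\kappa+J-j,\qquad K_j=\frac{a_j}{\lambda_j\delta_j}.\tag{3}$$
The resolution and the corresponding rate are
$$h_T=\min\Big\{T^{\frac1D},\ \max\big\{T^{\frac1{\alpha+D}},(BT)^{\frac1{2\alpha+D}}\big\}\Big\},\qquad\Psi=BT\,h_T^{-\alpha}.$$
Explicitly,
$$\Psi=\begin{cases}BT^{\frac D{\alpha+D}}&\text{if }T\ge B^{1+D/\alpha},\\[2pt](BT)^{\frac{\alpha+D}{2\alpha+D}}&\text{if }B^{D/(2\alpha)}\le T\le B^{1+D/\alpha},\\[2pt]BT^{1-\alpha/D}&\text{if }T\le B^{D/(2\alpha)}.\end{cases}$$

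**Theorem 1** (Regret Upper Bound). *Let Assumptions 1 and 2 hold. Run Surplus-UCB with the single schedule $\big(\frac1{48B},\lfloor\log_2h_T\rfloor,1\big)$. Then, for all $B,T\ge1$,*
$$R(T)\le C\,\Psi-\frac1{12}\sum_{t=1}^T\mu^t_{\max},$$
*where $\Psi$ is replaced by $\Psi+B\ln(eT)$ if $\alpha=D=1$. In every case,*
$$R(T)\le C\,B\,T^{\frac D{\alpha+D}}.$$

*Proof.* See Appendix A. □

The negative term shows that the regret can be positive only when the best available qualities are small on average. If they stay above a fixed positive level, the regret is negative for all large $T$.

Unlike CC-MAB, the algorithm uses a bound on $L$. Any larger value of $\Lambda$ is also valid, and the constant in Theorem 1 grows at most linearly with $\Lambda$. Arrivals that react to the learner's past cost one factor of $\ln(eT)$, as shown at the end of Appendix A.

A second schedule protects the learner against stricter benchmarks. Put
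$$h_T'=\min\big\{T^{\frac1D},(BT)^{\frac1{2\alpha+D}}\big\},\qquad\Psi'=BT(h_T')^{-\alpha}=\max\big\{BT^{1-\frac\alpha D},(BT)^{\frac{\alpha+D}{2\alpha+D}}\big\}.$$

**Corollary 1.** *Add the schedule $(0,\lfloor\log_2h_T'\rfloor,\ln(eBT))$ to the one in Theorem 1. The conclusion of Theorem 1 still holds. Moreover, if Algorithm 1 is a $\gamma$-approximation for $u^t(\boldsymbol\theta,\cdot)$ for all $t$ and $\boldsymbol\theta$, then $R_\gamma(T)\le C\Psi'\ln(eBT)$. For additive rewards this holds with $\gamma=1$.*

The next corollary covers nonlinear rewards evaluated at the random qualities. The means no longer determine the expected reward, so smoothness is required of the distributions.

**Corollary 2.** *Let Assumption 1 hold, and let $r(x)$ denote the random quality at context $x$. Suppose that $F_z(x)=\Pr(r(x)>z)$ satisfies Assumption 2 for every $z\in[0,1)$, with the same $L$ and $\alpha$. Replace $u^t(\boldsymbol\mu^t,\mathcal S)$ by $\mathbb E\,u^t(\boldsymbol r^t,\mathcal S)$ in (1) and in the definition of $\mathcal O^t$. Then a variant of Surplus-UCB satisfies the bounds of Theorem 1. The variant evaluates expectations of $u^t$ under known product distributions.*

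Call $u$ *multi-affine* if it is affine in each quality separately. Equivalently, $\mathbb E\,u(\boldsymbol r,\mathcal S)=u(\mathbb E\boldsymbol r,\mathcal S)$ whenever the coordinates of $\boldsymbol r$ are independent. Examples are additive rewards and probabilistic coverage in which each arm covers unit weight. For these rewards the dependence on the budget improves.

**Theorem 2** (Multi-affine Rewards). *Let Assumptions 1 and 2 hold, and let every $u^t$ be multi-affine. Run Surplus-UCB with the schedules*
$$\sigma_a=\Big(\tfrac1{16},\,J_a,\,1\Big),\qquad\sigma_b=\Big(\tfrac1{48B},\,J_b,\,\ln(eT)\Big),$$
*where $J_a=\lfloor\log_2(BT)/(\alpha+D)\rfloor$ and $J_b$ is the least $j$ with $\delta_j\le1/(1200B^2)$. Then*
$$R(T)\le C(BT)^{\frac D{\alpha+D}}+CB^{1+2D/\alpha}\ln(eT).$$

The two corollaries and Theorem 2 are proved in Appendix B.

### 3.3 Complexity Analysis

With the schedule of Theorem 1, a slot takes $O(|\mathcal M^t|D\ln(eT))$ operations for the indices and updates, and $O(B|\mathcal M^t|)$ evaluations of $u^t$. The algorithm stores two numbers for each of at most $2h_T^D\le2T$ hypercubes. For $T\ge B^{1+D/\alpha}$, the memory is $O(T^{D/(\alpha+D)})$.

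## 4 Lower Bounds

**Theorem 3** (Regret Lower Bounds). *Fix $B,T\ge1$ and any learner, possibly randomized and computationally unbounded. Each statement below holds on some instance that has $2B$ arms per slot, Bernoulli qualities, and a mean function satisfying Assumption 2.*

*(a) With a reward satisfying Assumption 1, $R(T)\ge c\,\Psi$.*

*(b) With the additive reward, $R(T)\ge c\max\big\{(BT)^{\frac D{\alpha+D}},BT^{1-\alpha/D}\big\}$.*

*(c) With a reward satisfying only parts (i) and (iii) of Assumption 1, $R(T)\ge c\,\Psi'$.*

*(d) With the additive reward, $R_1(T)\ge c\,\Psi'$.*

*Proof.* See Appendix C. □

By Theorem 1 and part (a), the minimax value of (1) is $\Theta(\Psi)$ for all $B$ and $T$ whenever $D>\alpha$. For $\alpha=D=1$ the same holds when $T\ge B$, because then $\Psi\ge BT^{1/3}$. In the remaining case the bounds differ by at most a factor of order $\ln(eT)$.

The reward used in part (a) is nonlinear, so that part is a statement about the payoff $u(\boldsymbol\mu,\mathcal S)$. In part (b) the two notions of expected reward coincide. The exponent $\frac D{\alpha+D}$ is therefore optimal under either notion. Part (b) also shows that Theorem 2 is optimal up to a constant once $T$ exceeds a fixed polynomial in $B$.

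Part (c) shows that the fast rate needs condition (ii). Part (d) shows that the exact regret in Corollary 1 is optimal up to its logarithm.

## 5 Conclusion

For a fixed budget, the minimax $(1-1/e)$-regret in the model of [1] is of order $T^{D/(\alpha+D)}$. It is attained by running the greedy algorithm on indices that tolerate a small relative error, and the same algorithm has the optimal dependence on the budget. We leave open the logarithmic gap for $\alpha=D=1$ and $T<B$, and the best lower-order term in Theorem 2.

## References

[1] L. Chen, J. Xu, Z. Lu. Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. NeurIPS, 2018.

[2] A. Nika, S. Elahi, C. Tekin. Contextual combinatorial volatile multi-armed bandit with adaptive discretization. AISTATS, 2020.

[3] A. Nika, S. Elahi, C. Tekin. Contextual combinatorial bandits with changing action sets via Gaussian processes. TMLR, 2025.

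[4] R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. Journal of the ACM, 2019.

[5] A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.

[6] V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. Annals of Statistics, 2013.

[7] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[8] D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: robustness of fast convergence. NeurIPS, 2016.

[9] D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[10] B. Bilodeau, D. Foster, D. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.

[11] H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

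[12] M. Yin, H. Qin, C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.

[13] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[14] W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework, results and applications. ICML, 2013.

[15] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu. Combinatorial multi-armed bandit with general reward functions. NeurIPS, 2016.

[16] A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. NeurIPS, 2024.

## A Proof of Theorem 1

We bound how far an index falls below the mean (Lemma 2) and how far it rises above it (Lemma 3). Lemma 4 converts these errors into regret. Lemmas 2 and 3 concern one schedule $\sigma=(\epsilon,J,\kappa)$. They hold for any rule that selects at most $B$ arms per slot based on the past.

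We first set up the concentration bound. Let $r\in[0,1]$ have mean $\mu$, and let $|s|\le1$. From $e^y\le1+y+y^2$ for $|y|\le1$ and $r^2\le r$, we get $\mathbb Ee^{sr}\le e^{s\mu+s^2\mu}$. For $p\in\mathcal P_j$ define
$$Y_t^\pm(p)=\sum_{\tau<t}\ \sum_{m\in\mathcal S^\tau:\,x_m^\tau\in p}\big(\pm\lambda_j(r_m^\tau-\mu_m^\tau)-\lambda_j^2\mu_m^\tau\big),\qquad Z^\pm(p)=\max_{1\le t\le T}Y_t^\pm(p).$$
The qualities in a slot are independent of each other and of the selected set. Hence $\exp Y_t^\pm(p)$ is a nonnegative supermartingale that starts at $1$. Ville's maximal inequality gives $\Pr(Z^\pm(p)\ge z)\le e^{-z}$. So each $Z=Z^\pm(p)$ is nonnegative and satisfies
$$\mathbb EZ\le1,\qquad\mathbb EZ^2\le2,\qquad\mathbb E(Z-a)_+\le e^{-a}\quad(a\ge0).\tag{4}$$
The function $\mu$ varies by at most $\delta_j$ on $p$. Thus, for $x\in p$ and $n=n^t(p)\ge1$,
$$(1-\lambda_j)(\mu(x)-\delta_j)_+-\frac{Z^-(p)}{\lambda_jn}\ \le\ \hat r^t(p)\ \le\ (1+\lambda_j)(\mu(x)+\delta_j)+\frac{Z^+(p)}{\lambda_jn}.\tag{5}$$
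If $p$ is explored, then (3) gives
$$\frac1{\lambda_jn}\le\frac{\delta_j}{a_j}\le\delta_j.\tag{6}$$

**Lemma 2** (Underestimation). *For every fixed $x\in\mathcal X$,*
$$\mathbb E\max_{t\le T}\big(\mu(x)-\theta_\sigma^t(x)\big)_+\le8e^{-\kappa}\delta_J.$$

*Proof.* Let $p_j\in\mathcal P_j$ contain $x$. There is no underestimation when $\theta_\sigma^t(x)=1$. Otherwise the index equals the second expression in (2) for some explored $p_j$.

Since $\lambda_j\le1/2$, we have $(1+2\lambda_j)(1-\lambda_j)\ge1$ and $1+2\lambda_j\le2$. So (5) and (6) give
$$\theta_\sigma^t(x)\ge\mu(x)+2\delta_j-\frac{2\delta_jZ^-(p_j)}{a_j}\ge\mu(x)-2\delta_j\big(Z^-(p_j)-a_j\big)_+.$$
We bound the last term by its sum over all levels. By (4) and $\alpha\le1$, this sum has expectation at most
$$2\sum_{j=0}^J\delta_je^{-a_j}\le2e^{-\kappa}\delta_J\sum_{k\ge0}(2/e)^k\le8e^{-\kappa}\delta_J.\qquad\square$$

Define the *excess* of an arm under $\sigma$ by
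$$w_m^t(\sigma)=\big(\theta_\sigma^t(x_m^t)-(1+4\epsilon)\mu_m^t-10\delta_J\big)_+.$$

**Lemma 3** (Overestimation). *With the convention $1/0=\infty$,*
$$\mathbb E\sum_{t=1}^T\sum_{m\in\mathcal S^t}w_m^t(\sigma)\le C\,\Gamma(\sigma),\qquad\Gamma(\sigma)=\kappa2^{JD}\min\{1/\epsilon,2^{\alpha J}\}+B\sum_{j=0}^J2^{j(D-\alpha)}.$$

*Proof.* Say that an arm has level $j$ if its index under $\sigma$ uses a hypercube $p\in\mathcal P_j$. Say that it has level $-1$ if no explored hypercube contains its context. At level $-1$ the excess is at most $1\le\delta_0$.

For $j\ge0$ we have $(1+2\lambda_j)(1+\lambda_j)\le1+4\lambda_j\le3$ and $4\lambda_j\le4\epsilon+2\delta_j$. Therefore (5) gives
$$\theta_\sigma^t(x)\le(1+4\lambda_j)\mu(x)+6\delta_j+\frac{2Z^+(p)}{\lambda_jn^t(p)}\le(1+4\epsilon)\mu(x)+8\delta_j+\frac{2Z^+(p)}{\lambda_jn^t(p)}.$$
It follows that
$$w_m^t(\sigma)\le10\delta_j\mathbf 1\{j<J\}+2\Big(\frac{Z^+(p)}{\lambda_jn^t(p)}-\delta_j\Big)_+.\tag{7}$$

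We use one counting fact, which holds on every sample path. For any hypercube $p$ and any $k\ge0$, at most $k+B$ arms with context in $p$ are selected during slots with $n^t(p)<k$. Indeed, fewer than $k$ are selected before the last such slot, and at most $B$ are selected in it.

*Level $-1$ and the first term of (7).* Let $0\le j\le J$. An arm of level $j-1$ lies in an unexplored hypercube of $\mathcal P_j$. Hence at most $2^{jD}(K_j+B)$ such arms are selected. Each contributes at most $20\delta_j$, because $\delta_{j-1}\le2\delta_j$ for $j\ge1$. The total is at most
$$20\sum_{j=0}^J2^{jD}\big(a_j/\lambda_j+B\delta_j\big).$$

*The second term of (7).* Fix $p\in\mathcal P_j$ and write $Z=Z^+(p)$. The term vanishes unless $n^t(p)<Z/(\lambda_j\delta_j)$. By (6), it never exceeds $2Z\delta_j$. The selected arms whose index uses $p$ therefore contribute at most
$$2Z\delta_j\Big(\frac Z{\lambda_j\delta_j}+B\Big).$$
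By (4), this has expectation at most $4/\lambda_j+2B\delta_j$.

Together, the expected excess is at most $24\sum_{j=0}^J2^{jD}(a_j/\lambda_j+B\delta_j)$. To finish, note that $1/\lambda_j\le2\min\{1/\epsilon,2^{\alpha J}\}$ and
$$\sum_{j=0}^J2^{jD}a_j\le2^{JD}\sum_{k\ge0}2^{-k}(\kappa+k)\le4\kappa2^{JD}.\qquad\square$$

Write $d_m^t=(\mu_m^t-\theta_m^t)_+$ and $\theta^t_{\max}=\max_m\theta_m^t$. The index is a minimum over schedules, so Lemma 2 gives, for every fixed arm,
$$\mathbb E\,d_m^t\le\sum_{(\epsilon,J,\kappa)\in\Sigma}8e^{-\kappa}\delta_J.\tag{8}$$

**Lemma 4** (Regret in One Slot). *Suppose that $u^t(\boldsymbol\theta^t,\mathcal S^t)\ge\gamma\,u^t(\boldsymbol\theta^t,\mathcal O^t)+s$ for some $\gamma\in[0,1]$ and $s\ge0$. Then, for every $\sigma=(\epsilon,J,\kappa)\in\Sigma$,*
$$\gamma u^t(\boldsymbol\mu^t,\mathcal O^t)-u^t(\boldsymbol\mu^t,\mathcal S^t)\le\sum_{m\in\mathcal O^t}d_m^t+\sum_{m\in\mathcal S^t}w_m^t(\sigma)+10B\delta_J+4\epsilon\sum_{m\in\mathcal S^t}\theta_m^t-s.$$

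*Proof.* Apply Assumption 1(iii) to $\mathcal O^t$ and to $\mathcal S^t$. The left side is then at most
$$\sum_{m\in\mathcal O^t}d_m^t+\sum_{m\in\mathcal S^t}(\theta_m^t-\mu_m^t)_+-s.$$
It remains to check that
$$(\theta_m^t-\mu_m^t)_+\le4\epsilon\theta_m^t+10\delta_J+w_m^t(\sigma).\tag{9}$$
This is trivial if $\theta_m^t\le\mu_m^t$. Otherwise it follows from the definition of the excess and from $\mu_m^t<\theta_m^t\le\theta_\sigma^t(x_m^t)$. □

*Proof of Theorem 1.* By Lemma 1 and Assumption 1(ii), Lemma 4 applies with $\gamma=\rho$ and $s=\theta^t_{\max}/6$. Let $m_t$ be a fixed arm of largest mean in slot $t$. Since $\epsilon=1/(48B)$,
$$4\epsilon\sum_{m\in\mathcal S^t}\theta_m^t-s\le-\frac{\theta^t_{\max}}{12}\le-\frac{\mu^t_{\max}}{12}+d_{m_t}^t.$$
The set $\mathcal O^t$ and the arm $m_t$ are deterministic, so (8) applies to them. Summing over $t$ and using Lemma 3 gives
$$R(T)+\frac1{12}\sum_t\mu^t_{\max}\le8(B+1)T\delta_J+10BT\delta_J+C\,\Gamma(\sigma).\tag{10}$$

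Write $h=h_T$, so that $h/2<2^J\le h$. The first two terms on the right of (10) are at most $CBTh^{-\alpha}=C\Psi$.

By the definition of $h$, either $h^{\alpha+D}\le T$ or $h^{2\alpha+D}\le BT$. In both cases $h^D\min\{B,h^\alpha\}\le BTh^{-\alpha}$. So the first term of $\Gamma(\sigma)$ is at most $48\Psi$.

If $D>\alpha$, the second term of $\Gamma(\sigma)$ is at most $CBh^{D-\alpha}\le C\Psi$, because $h^D\le T$. If $D=\alpha=1$, it equals $B(J+1)\le CB\ln(eT)$.

Finally, $h\ge T^{1/(\alpha+D)}$ gives $\Psi\le BT^{D/(\alpha+D)}$. Together with $\ln(eT)\le2\sqrt T$, this proves the last claim. □

**Adaptive arrivals.** Suppose that arrivals may depend on the past, and that qualities are conditionally independent with the stated means. Only (8) needs to change. The bound on underestimation in the proof of Lemma 2 depends on $x$ only through its hypercube in $\mathcal P_J$. Summing over these hypercubes gives
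$$\mathbb E\sup_{t,x}\big(\mu(x)-\theta_\sigma^t(x)\big)_+\le8\cdot2^{JD}e^{-\kappa}\delta_J.$$
With $\kappa=1+JD\le1+\log_2T$, the same proof yields expected regret at most $C\Psi\ln(eT)$.

## B Proofs of the Corollaries and Theorem 2

*Proof of Corollary 1.* Let $\sigma'$ be the added schedule and let $J'\le J$ be its depth. It adds at most $8\Lambda/(BT)$ to (8), and hence at most a constant to (10). Since $\Psi\ge1$, the conclusion of Theorem 1 still holds.

For the second claim, apply Lemma 4 with $\sigma'$ and $s=0$. Using (8), Lemma 3 and $\delta_J\le\delta_{J'}$, we get
$$R_\gamma(T)\le C\big(1+BT\delta_{J'}+\Gamma(\sigma')\big).$$
Write $h'=h_T'$. We have $1+BT\delta_{J'}\le C\Psi'$. Since $(h')^{2\alpha+D}\le BT$ and $(h')^D\le T$,
$$\Gamma(\sigma')\le\ln(eBT)(h')^{D+\alpha}+B(J'+1)(h')^{D-\alpha}\le C\Psi'\ln(eBT).\qquad\square$$

*Proof of Corollary 2.* Use the schedule of Theorem 1. For each $z\in[0,1)$, compute the index (2) from the observations $\mathbf 1\{r>z\}$, and call it $\theta_m^t(z)$.

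The counters do not depend on $z$. Hence $\theta_m^t(z)$ is a nonincreasing, right-continuous step function with values in $[0,1]$. It therefore equals $\Pr(\tilde r_m>z)$ for some random variable $\tilde r_m\in[0,1]$.

The variant runs Algorithm 1 on $f(\mathcal S)=\mathbb E\,u^t(\tilde{\boldsymbol r},\mathcal S)$, where the past is held fixed and the $\tilde r_m$ are independent. This function is monotone and submodular, and $f(\{m\})=\int_0^1\theta_m^t(z)\,dz$. So Lemma 1 applies to it.

Couple $\tilde r_m$ with $r_m^t$ through a common uniform quantile, independently across arms. Then
$$\mathbb E(\tilde r_m-r_m^t)_+=\int_0^1\big(\theta_m^t(z)-F_z(x_m^t)\big)_+dz,\qquad\mathbb E(r_m^t-\tilde r_m)_+=\int_0^1\big(F_z(x_m^t)-\theta_m^t(z)\big)_+dz.$$
Take expectations in Assumption 1(iii) under this coupling, and apply (9) for each $z$ with mean function $F_z$. This proves Lemma 4 for the new payoff, with $\theta_m^t$, $d_m^t$ and $w_m^t$ replaced by their integrals over $z$.

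Lemmas 2 and 3 hold for each $z$, so their bounds also hold for the integrals. Since $\mu_m^t=\int_0^1F_z(x_m^t)\,dz$, the derivation of (10) is unchanged, and so is the rest of the proof of Theorem 1. □

*Proof of Theorem 2.* We distinguish two kinds of slots.

*Slots with $\theta^t_{\max}>1/(10B)$.* Apply Lemma 4 with $\sigma_b$, $\gamma=\rho$ and $s=\theta^t_{\max}/6$. We have
$$10B\delta_{J_b}\le\frac1{120B}\le\frac{\theta^t_{\max}}{12},\qquad4\epsilon\sum_{m\in\mathcal S^t}\theta_m^t\le\frac{\theta^t_{\max}}{12}.$$
So the regret of the slot is at most $\sum_{m\in\mathcal O^t}d_m^t+\sum_{m\in\mathcal S^t}w_m^t(\sigma_b)$.

*Slots with $\theta^t_{\max}\le1/(10B)$.* Let $\boldsymbol\xi$ have independent Bernoulli coordinates with means $\boldsymbol\theta^t$. By multi-affinity, $u^t(\boldsymbol\theta^t,\cdot)=\mathbb E\,u^t(\boldsymbol\xi,\cdot)$.

Take a set $\mathcal S$ with $|\mathcal S|<B$ and an arm $m\notin\mathcal S$. With probability at least $0.9\,\theta_m^t$, we have $\xi_m=1$ and $\xi_i=0$ for all $i\in\mathcal S$. On this event, Assumption 1 gives $u^t(\boldsymbol\xi,\mathcal S)=0$ and $u^t(\boldsymbol\xi,\mathcal S\cup\{m\})\ge1$. Outside it, the marginal gain of $m$ is nonnegative. Thus the marginal gain of $m$ under $\boldsymbol\theta^t$ is at least $0.9\,\theta_m^t$.

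At step $k$ of Algorithm 1, one of the $k$ arms with the largest indices is still available. Hence $u^t(\boldsymbol\theta^t,\mathcal S^t)\ge0.9A$, where $A$ is the sum of the $\min\{B,|\mathcal M^t|\}$ largest indices. Both $u^t(\boldsymbol\theta^t,\mathcal O^t)$ and $\sum_{m\in\mathcal S^t}\theta_m^t$ are at most $A$, and $0.9>\rho+1/4$.

Lemma 4 therefore applies with $\sigma_a$, $\gamma=\rho$ and $s=\frac14\sum_{m\in\mathcal S^t}\theta_m^t$. The regret of the slot is at most
$$\sum_{m\in\mathcal O^t}d_m^t+\sum_{m\in\mathcal S^t}w_m^t(\sigma_a)+10B\delta_{J_a}.$$

*Summation.* All terms in the two bounds are nonnegative, so we may sum each over all slots. By (8) and Lemma 3,
$$R(T)\le18BT\delta_{J_a}+8B\delta_{J_b}+C\,\Gamma(\sigma_a)+C\,\Gamma(\sigma_b).$$
The first term is at most $C(BT)^{D/(\alpha+D)}$, and the second is at most $1$. Since $2^{J_b}\le CB^{2/\alpha}$, we have $\Gamma(\sigma_b)\le CB^{1+2D/\alpha}\ln(eT)$.

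In $\Gamma(\sigma_a)$, split the sum over levels according to whether $2^{\alpha j}\ge B$. This gives
$$\Gamma(\sigma_a)\le16\cdot2^{J_aD}+2\cdot2^{J_aD}+2B^{1+D/\alpha}.$$
Since $2^{J_aD}\le(BT)^{D/(\alpha+D)}$, the theorem follows. □

## C Proof of Theorem 3

All four parts use one construction. Its parameters are $h\in[1,T^{1/D}]$ and $v\in[0,1/2]$. Put $c_0=\min\{L/4,1/6400\}$ and $\Delta=c_0h^{-\alpha}$.

**Instances.** Let $k=\lceil h\rceil$. The grid $\{0,\frac1{2k},\dots,\frac{2k-1}{2k}\}^D$ has $(2k)^D$ points, at mutual distance at least $1/(4h)$. Group them into $Q=(2k)^D/2\ge h^D$ pairs $(y_{i,0},y_{i,1})$. For $\omega\in\{0,1\}^Q$ define
$$\mu_\omega(x)=v+\Big(\Delta-L\min_i\|x-y_{i,\omega_i}\|_2^\alpha\Big)_+.$$
This function satisfies Assumption 2 and takes values in $[0,3/4]$. Since $\Delta\le L(4h)^{-\alpha}$, it equals $v+\Delta$ at each $y_{i,\omega_i}$ and equals $v$ at every other grid point.

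Divide the slots into consecutive blocks of length $\ell=\lceil T/Q\rceil$, the last possibly shorter. There are at most $Q$ blocks. Each slot of block $i$ offers $B$ arms with context $y_{i,0}$ and $B$ arms with context $y_{i,1}$. Call an arm *good* if its mean is $v+\Delta$, and let $G^t$ be the number of good arms in $\mathcal S^t$.

**Lemma 5.** *Let $\omega$ be uniform, and suppose that*
$$\frac{(\ell-1)B\Delta^2}{v+\Delta}\le\frac1{800}.\tag{11}$$
*Then $\mathbb E\,G^t\le0.55B$ for every $t$.*

*Proof.* Fix a slot $t$ in block $i$, and fix all coordinates of $\omega$ other than $\omega_i$. Let $P_b$ be the law of the history up to and including the choice of $\mathcal S^t$ when $\omega_i=b$. Let $P_\circ$ be the corresponding law when both contexts of block $i$ have mean $v$.

At most $(\ell-1)B$ qualities from block $i$ have been observed before slot $t$. Bernoulli divergences satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule and (11) therefore give
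$$\mathrm{KL}(P_\circ\|P_b)\le(\ell-1)B\,\frac{4\Delta^2}{v+\Delta}\le\frac1{200}.$$
By Pinsker's inequality, the total variation distance between $P_\circ$ and $P_b$ is at most $1/20$.

Let $N_b$ count the arms in $\mathcal S^t$ with context $y_{i,b}$. Since $N_0+N_1\le B$,
$$\tfrac12(\mathbb E_0N_0+\mathbb E_1N_1)\le\tfrac12\mathbb E_\circ(N_0+N_1)+\tfrac B{20}\le0.55B.$$
Averaging over the other coordinates of $\omega$ completes the proof. □

If $h=T^{1/D}$, then $Q\ge T$ and $\ell=1$, so (11) holds. Below we verify (11) only for $h<T^{1/D}$, using $\ell-1\le Th^{-D}$. In each part, a lower bound on the regret averaged over $\omega$ gives the same bound for some fixed $\omega$.

**Reward for parts (a) and (b).** With the maximum over the empty set taken to be $0$, let
$$u_v(\boldsymbol r,\mathcal S)=\max_{m\in\mathcal S}\min\{r_m,v\}+\sum_{m\in\mathcal S}(r_m-v)_+.$$
This is a sum of two monotone submodular functions of $\mathcal S$, and $u_v(\boldsymbol r,\{m\})=r_m$. When one quality varies below $v$, only the first term changes. When it varies above $v$, only the second changes. The slope is always in $[0,1]$, so Assumption 1 holds. For $v=0$ the reward is additive.

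The optimal set has value $v+B\Delta$, while $\mathcal S^t$ has value at most $v+\Delta G^t$. Suppose that $v\le B\Delta/8$ and that (11) holds. By Lemma 5, the average of $R(T)$ over $\omega$ is at least
$$T\big((\rho-0.55)B\Delta-v/e\big)\ge BT\Delta\Big(\rho-0.55-\frac1{8e}\Big)\ge\frac{c_0}{30}BTh^{-\alpha}.\tag{12}$$

**Part (a).** Take $h=h_T$ and $v=\min\{1/2,B\Delta/8\}$. If $h<T^{1/D}$, then $h^{\alpha+D}\ge T$ and $h^{2\alpha+D}\ge BT$. The left side of (11) is then at most
$$Th^{-D}\max\{2B\Delta^2,8\Delta\}\le\max\{2c_0^2,8c_0\}\le\frac1{800}.$$
So (12) gives $R(T)\ge c\,\Psi$.

**Part (b).** Take $v=0$ and $h=\min\{T^{1/D},(BT)^{1/(\alpha+D)}\}$. If $h<T^{1/D}$, the left side of (11) is at most $BTh^{-D}\Delta=c_0$. So (12) applies, with $BTh^{-\alpha}=\max\{BT^{1-\alpha/D},(BT)^{D/(\alpha+D)}\}$.

**Parts (c) and (d).** Take $v=1/2$ and $h=h_T'$. If $h<T^{1/D}$, the left side of (11) is at most $2BTh^{-D}\Delta^2=2c_0^2$. So Lemma 5 applies.

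For (c), use the reward $\sum_{m\in\mathcal S}(r_m-1/2)_+$, which satisfies parts (i) and (iii) of Assumption 1. The optimal value is $B\Delta$ and the learner's value is $\Delta G^t$. The average of $R(T)$ is therefore at least $(\rho-0.55)BT\Delta\ge c\,\Psi'$.

For (d), use the additive reward. The optimal value is $B(v+\Delta)$ and the learner's value is at most $Bv+\Delta G^t$. The average of $R_1(T)$ is therefore at least $0.45\,BT\Delta\ge c\,\Psi'$. □
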